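# A SHORT PROOF OF THE FRIEZE–KANNAN–POLSON SAMPLING THEOREM

Claude

*Autonomous unpublished manuscript*

Frieze, Kannan and Polson bounded the chi-squared distance from stationarity of a Metropolis walk on a cubical grid whose weights approximate a log-concave function on a bounded convex set. Their bound is a geometrically decaying term plus an error term due to the boundary cubes. We give a short proof of it, with slightly better constants. Beyond elementary analysis and linear algebra, the proof uses only Prékopa's theorem on marginals of log-concave densities.

*Key words and phrases.* Metropolis algorithm, log-concave functions, Poincaré inequality.

## 1. Introduction.

The subject of this note is the main theorem (Theorem 1) of Frieze, Kannan and Polson [7], on a random walk for sampling from a log-concave density. Applegate and Kannan [3] had analysed the walk by conductance. The sharper bound of [7] comes from a Poincaré inequality, and Frieze and Kannan [6] later brought log-Sobolev inequalities to the problem.

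The proof in [7], the only earlier one that we know, passes to a line segment by the localisation lemma of Lovász and Simonovits [8]. It then counts the grid hyperplanes that the segment crosses, and solves two extremal problems over log-concave densities. Here the whole grid is instead encoded in one convex function, whose gradient maps each point to the centre of its cube. The Hessian of this function lives on the faces of the cubes, exactly where a step function jumps, and yet the function is uniformly close to $|z|^2/2$. As a result there are no crossings to count, the extremal problems give way to completing a square, and a short bisection argument replaces the localisation lemma.

Tile $\mathbb R^n$ by a grid of closed axis-parallel cubes of side $\delta$. Let $\Lambda$ be the set of centres and $C(x)$ the cube with centre $x$. Write $x\sim y$ if $C(x)$ and $C(y)$ share a *face*, by which we always mean one of dimension $n-1$. We are given a convex set $K$ and a finite set $C\subset\Lambda$ with

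$$K\subseteq T=\bigcup_{x\in C}C(x),\qquad d=\operatorname{diam}T .$$

Put $\bar S=\{x\in C: C(x)\subseteq K\}$ and $S=C\setminus\bar S$. We assume that $\bar S\neq\emptyset$, as is needed for the bounds here and in [7] to be defined.

Let $F\ge0$ be a function on $T$ that is positive and log-concave on $K$. The walk uses approximate values $\bar F(x)>0$, $x\in C$. We suppose that, for some $\alpha\ge 0$,

$$\int_{C(x)\cap C(y)}F\le(1+\alpha)\,\delta^{n-1}\bar F(x)\qquad\text{for all }x,y\in C\text{ with }x\sim y, \tag{1}$$

$$\delta^n\bar F(x)\le(1+\alpha)\int_{C(x)}F\qquad\text{for all }x\in C. \tag{2}$$

These are two of the six inequalities assumed in [7, (1)–(3)]. The other four will not be needed.

**The random walk.** Fix $0<\nu\le1$. For $x,y\in C$ with $x\sim y$, the walk moves from $x$ to $y$ with probability

$$P(x,y)=\frac{\nu}{2n}\min\{1,\bar F(y)/\bar F(x)\},$$

and with the remaining probability it stays at $x$. The basic walk of [7] has $\nu=1$, and the modified walk has a particular $\nu<1$. The chain is reversible with respect to the probability distribution $\pi$ proportional to $\bar F$. Let $p_t$ be the distribution at time $t$, with $p_0$ arbitrary, and write

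$$\phi_t=\frac{p_t}{\pi}-1,\qquad \langle f,g\rangle=\sum_{x\in C}\pi(x)f(x)g(x),\qquad |f|_\pi^2=\langle f,f\rangle,\qquad |f|_\infty=\max_{x\in C}|f(x)|.$$

**THEOREM 1.** *In this setting, assume* (1), (2) *and $\delta\le d/10$, and let*

$$\lambda=\frac{4\nu\delta^2}{(1+\alpha)^2\,n\,(d^2+n\delta^2)}.$$

*Then, for every $t\ge0$,*

$$|\phi_t|_\pi^2\le(1-\lambda)^{2t}|\phi_0|_\pi^2+\frac{|\phi_0|_\infty^2}{1-\lambda}\,\frac{\pi(S)}{\pi(\bar S)}. \tag{3}$$

**COROLLARY 1** (Theorem 1 and Corollary 1 of [7]). *Under the same hypotheses, let*

$$\kappa_0=\frac{d}{4\delta}(d+2\sqrt n\,\delta),\qquad \lambda_1^{-1}=\max\Big\{\frac{(1+\alpha)^3\kappa_0n}{\delta},\ \frac{d^2}{6\delta^2}\Big\},\qquad \hat\lambda_1^{-1}=\frac{(1+\alpha)^3\kappa_0n}{\nu\delta}.$$

*If $\nu=1$, then*

$$\sum_{x\in C}|p_t(x)-\pi(x)|\le|\phi_t|_\pi\le(1-\lambda_1)^t|\phi_0|_\pi+\frac{3|\phi_0|_\infty}{1-\lambda_1}\Big(\frac{\pi(S)}{\pi(\bar S)}\Big)^{1/2}.$$

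*For every $\nu\in(0,1]$, and so for the modified walk, the same holds with $\hat\lambda_1$ in place of $\lambda_1$.*

PROOF. The first inequality is Cauchy–Schwarz. Since $T$ contains a cube, $\sqrt n\,\delta\le d$, and so $d^2+n\delta^2\le4\delta\kappa_0$. Hence $\hat\lambda_1\le\lambda$, and $\lambda_1\le\lambda$ when $\nu=1$. Also $\lambda\le4\delta^2/d^2\le1/25$, so $(1-\lambda)^{-1/2}<3$. Now take square roots in (3). □

REMARK 1. Theorem 3 and Lemma 3 of [7] lead to $3/\lambda_1$ and $6d^2/\delta^2$, where Theorem 1 of that paper has $3/(1-\lambda_1)$ and $d^2/(6\delta^2)$. Either substitution weakens the bound. Corollary 1 is the stronger, printed form.

Section 2 reduces Theorem 1 to two inequalities for the Dirichlet form. The first is proved in Section 3 and the second in Sections 4–6. The one result that we quote is the following.

**PRÉKOPA'S THEOREM** [10]. *The marginal of a log-concave probability density on any subspace is log-concave. The convolution of two log-concave probability densities is log-concave.*

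## 2. Reversible chains with an exceptional set.

In this section $P$ is any chain on a finite set $C$ that is reversible with respect to a positive distribution $\pi$, and $S$ is any proper subset of $C$. Let $\mathcal E(f)=\langle f,(I-P)f\rangle$.

**THEOREM 2.** *Let $0<\lambda<1$, and suppose that every $f:C\to\mathbb R$ satisfies*

$$\mathcal E(f)\le(2-\lambda)|f|_\pi^2, \tag{4}$$

$$\mathcal E(f)\ge\lambda\min_{m\in\mathbb R}\sum_{x\in\bar S}\pi(x)(f(x)-m)^2. \tag{5}$$

*Then* (3) *holds.*

PROOF. Put $\beta=1-\lambda$ and $r=\pi(S)/\pi(\bar S)$. Let $f$ have $\pi$-mean zero. The minimiser $m$ in (5) is the $\pi$-average of $f$ over $\bar S$, so $|m|\le r|f|_\infty$. Since $\pi(\bar S)r^2+\pi(S)=r$,

$$|f|_\pi^2=\sum_{x\in\bar S}\pi(x)(f(x)-m)^2+\pi(\bar S)m^2+\sum_{x\in S}\pi(x)f(x)^2\le\frac{\mathcal E(f)}{\lambda}+r|f|_\infty^2. \tag{6}$$

Inequalities (6) and (4) can be rewritten as

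$$\langle f,(P-\beta)f\rangle\le\lambda r|f|_\infty^2,\qquad \langle f,(P+\beta)f\rangle\ge0 .$$

By reversibility, $P$ is self-adjoint and $\phi_{t+1}=P\phi_t$. The functions $f_\pm=(P\pm\beta)\phi_t$ have mean zero, and $|f_+|_\infty\le(1+\beta)|\phi_0|_\infty$ because $P$ is stochastic. The identity

$$2\beta(P^2-\beta^2)=(P+\beta)^2(P-\beta)-(P-\beta)^2(P+\beta)$$

now gives

$$2\beta\big(|\phi_{t+1}|_\pi^2-\beta^2|\phi_t|_\pi^2\big)=\langle f_+,(P-\beta)f_+\rangle-\langle f_-,(P+\beta)f_-\rangle\le\lambda(1+\beta)^2r|\phi_0|_\infty^2 .$$

As $\lambda(1+\beta)^2\le2(1-\beta^2)$, we obtain

$$|\phi_{t+1}|_\pi^2\le\beta^2|\phi_t|_\pi^2+(1-\beta^2)\,\frac{r|\phi_0|_\infty^2}{\beta},$$

and (3) follows by induction. □

REMARK 2. Inequality (6) has the form of a weak Poincaré inequality of Röckner and Wang [11]. Andrieu, Lee, Power and Wang [2, Theorem 21] give a general result that combines such inequalities for $P$ and $-P$ into one for $P^2$. The identity above does this with the constants that we need.

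We return to the grid walk, with $\lambda$ as in Theorem 1. Its Dirichlet form is

$$\mathcal E(f)=\frac{\nu}{2n}\sum_{x\sim y}\min\{\pi(x),\pi(y)\}\,(f(x)-f(y))^2, \tag{7}$$

where the sum is over unordered adjacent pairs in $C$. It remains to prove (4) and (5).

## 3. Proof of (4): negative eigenvalues.

Let $N=\lfloor d/\delta\rfloor\geq 10$. For real $a_1,\dots,a_N$,

$$\sum_{i=1}^{N-1}(a_i+a_{i+1})^2\le\Big(4-\frac8{N^2}\Big)\sum_{i=1}^Na_i^2. \tag{8}$$

This follows from the known spectrum of a path [1], or directly as follows. Put $v_i=i(N-i)$ and $c_i=v_{i-1}+v_i$. Then $c_1,\dots,c_N>0$ and $c_i+c_{i+1}=4v_i-2\le(4-8/N^2)v_i$. By Cauchy–Schwarz,

$$(a_i+a_{i+1})^2\le\Big(4-\frac8{N^2}\Big)\,v_i\Big(\frac{a_i^2}{c_i}+\frac{a_{i+1}^2}{c_{i+1}}\Big).$$

Summing over $1\le i<N$ gives (8), since $v_0=v_N=0$.

Now let $a(x)=\sqrt{\pi(x)}\,|f(x)|$ on $C$, and $a(x)=0$ on the rest of $\Lambda$. Each summand in (7) is at most $(a(x)+a(y))^2$. On any axis-parallel line of centres, the points of $C$ lie among $N$ consecutive ones. Applying (8) on each such line, in each of the $n$ directions, yields

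$$\mathcal E(f)\le(2-4/N^2)|f|_\pi^2 .$$

Since $\lambda\le4\delta^2/d^2\le4/N^2$, this proves (4). □

## 4. Proof of (5): from the grid to a convex function.

We shall deduce (5) from the next lemma, which is proved in Sections 5 and 6. A *convex body* is a compact convex set with nonempty interior, and $\partial_u$ is the derivative in direction $u$.

**LEMMA 1.** *Let $g,W$ be smooth functions and $q\ge0$ a continuous function on $\mathbb R^n$. Suppose that $W$ is convex, that $W(z)-|z|^2/2$ takes its values in an interval of length $b$, and that*

$$(\partial_ug)^2\le q\,\partial_u^2W\qquad\text{for every unit vector }u. \tag{9}$$

*If the random vector $Z$ has a log-concave density supported in a convex body $L$ of diameter at most $d$, then*

$$\operatorname{Var}g(Z)\le\Big(\frac{d^2}8+b\Big)\,\mathbb E\,q(Z). \tag{10}$$

REMARK 3. The case $W=|z|^2/2$, $q=|\nabla g|^2$ is the Payne–Weinberger inequality [9] with a log-concave weight (see [5]), except that the sharp denominator $9.86\ldots$ is replaced by $8$. When $\nabla^2W$ is invertible, the least $q$ allowed by (9) is $\nabla g\cdot(\nabla^2W)^{-1}\nabla g$, the integrand in the Brascamp–Lieb inequality [4]. There the density is proportional to $e^{-W}$, whereas here it is unrelated to $W$.

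Extend $f$ by zero to $\Lambda$, and let $\tilde f$ be the step function equal to $f(x)$ inside $C(x)$. Define

$$W_0(z)=\max_{x\in\Lambda}\Big(x\cdot z-\frac{|x|^2}2\Big)=\frac{|z|^2}2-\frac{\operatorname{dist}(z,\Lambda)^2}2 .$$

This function is convex, its gradient inside $C(x)$ is $x$, and $0\le|z|^2/2-W_0(z)\le n\delta^2/8$. Let $\rho$ be a smooth even probability density supported in the ball of radius $\varepsilon$ about the origin, and put

$$g=\rho*\tilde f,\qquad W=\rho*W_0 .$$

Convolution with $\rho$ preserves convexity and changes $|z|^2/2$ only by a constant. So $W$ is as in Lemma 1, with $b=n\delta^2/8$.

For each face $D=C(x)\cap C(x+\delta e_j)$ of the grid, where $e_j$ is the $j$th coordinate vector, write

$$f_D=f(x+\delta e_j)-f(x),\qquad u_D=u\cdot e_j,\qquad \rho_D(z)=\int_D\rho(z-\xi)\,d\xi\ \ge0 .$$

Then

$$\partial_ug=\sum_Df_D\,u_D\,\rho_D,\qquad \partial_u^2W=\delta\sum_Du_D^2\,\rho_D .$$

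The first formula is the divergence theorem on each cube. The second is the first applied to the step function $\partial_uW_0$, whose jump across $D$ is $\delta u_D$. Both sums are locally finite. By Cauchy–Schwarz, (9) holds with

$$q=\delta^{-1}\sum_Df_D^2\,\rho_D .$$

(This is a pointwise counterpart of the Cauchy–Schwarz step along a segment in [7, Section 5].)

The interior $K^\circ$ of $K$ is nonempty, since $\bar S\ne\emptyset$. Being log-concave, $F$ is continuous on $K^\circ$. It is bounded on $K$, since $\log F$ lies below an affine function. For small $\varepsilon$, the set $L=\{z:\operatorname{dist}(z,\mathbb R^n\setminus K)\ge2\varepsilon\}$ is a convex body. Lemma 1, for the density proportional to $F1_L$, gives

$$\int_Lg^2F-\frac{\big(\int_LgF\big)^2}{\int_LF}\le\frac{d^2+n\delta^2}{8\delta}\sum_Df_D^2\int_D\rho*(F1_L),$$

where we have used Fubini's theorem on the right. Only finitely many $f_D$ are nonzero. As $\varepsilon\to0$, we have $g\to\tilde f$ and $1_L\to1_K$ almost everywhere, and $\rho*(F1_L)\to F1_{K^\circ}$ at every point. By bounded convergence,

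$$\min_m\int_K(\tilde f-m)^2F\le\frac{d^2+n\delta^2}{8\delta}\sum_Df_D^2\int_{D\cap K^\circ}F. \tag{11}$$

On the left of (11), keep only the cubes centred in $\bar S$ and use (2). On the right, if $D$ meets $K^\circ$, then the interiors of both cubes at $D$ meet $K$, so both centres are in $C$. Thus (1) applies, with these centres in either order. We obtain

$$\min_m\sum_{x\in\bar S}\bar F(x)(f(x)-m)^2\le(1+\alpha)^2\,\frac{d^2+n\delta^2}{8\delta^2}\sum_{x\sim y}\min\{\bar F(x),\bar F(y)\}(f(x)-f(y))^2 .$$

After division by $\sum_{x\in C}\bar F(x)$, the right side equals $\mathcal E(f)/\lambda$ by (7). This is (5). □

## 5. Proof of (10): reduction to one dimension.

We use the bisection argument of Payne and Weinberger [9], choosing the cuts through rational flats as Lovász and Simonovits [8] do.

Assume Lemma 1 in dimension one, and suppose that (10) fails for some $n\ge2$. Let $\mu$ be the law of $Z$, put $B=d^2/8+b$, and subtract a constant from $g$ so that $\int g\,d\mu=0$. For some $\eta>0$, the set $A=L$ then satisfies

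$$\int_Ag\,d\mu=0,\qquad\int_A(g^2-Bq-\eta)\,d\mu>0. \tag{12}$$

Given a convex body $A$ satisfying (12) and an affine subspace of dimension $n-2$, rotate a closed half-space $H$ whose boundary contains that subspace. The integral $\int_{A\cap H}g\,d\mu$ varies continuously, and a half-turn reverses its sign, so it vanishes for some $H$. This cuts $A$ into two parts, on each of which $g$ has integral zero. At least one part satisfies (12), and that part is a convex body because it has positive measure.

Make such a cut successively for each of the countably many subspaces $\{z:z_i=s,\ z_j=s'\}$, with $i<j$ and $s,s'$ rational. We get convex bodies $A_1\supseteq A_2\supseteq\cdots$ satisfying (12). Let $A_\infty$ be their intersection, a nonempty compact convex set. No rational point is interior to the projection of $A_\infty$ on a coordinate plane, because that projection lies on one side of a line through the point. So all these projections have empty interior. It follows that $A_\infty$ is contained in a line, since a nondegenerate triangle projects to a nondegenerate triangle on some coordinate plane.

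Write this line as $\{z_0+su:s\in\mathbb R\}$, with $|u|=1$ and $z_0\perp u$, and let $\Pi$ be the orthogonal projection onto it. Since $|z_0+su|^2=|z_0|^2+s^2$, the restrictions of $g,W,q$ to the line satisfy the hypotheses of Lemma 1 with the same $b$. Let $Z_k$ be $Z$ conditioned to lie in $A_k$. By Prékopa's theorem, $\Pi Z_k$ has a log-concave density on a segment of length at most $d$. Therefore

$$\operatorname{Var}g(\Pi Z_k)\le B\,\mathbb E\,q(\Pi Z_k).$$

By compactness, $\max_{z\in A_k}|z-\Pi z|\to0$. As $g$ and $q$ are uniformly continuous on bounded sets,

$$\operatorname{Var}g(Z_k)\le B\,\mathbb E\,q(Z_k)+o(1).$$

But (12) says that $\operatorname{Var}g(Z_k)>B\,\mathbb E\,q(Z_k)+\eta$ for every $k$, a contradiction. □

## 6. Proof of (10) in one dimension.

Let $L=[s_0-\ell,s_0+\ell]$, where $\ell\le d/2$, and let $h$ be the density of $Z$. We may assume that $h=e^{-U}$ on $L$, with $U$ smooth and convex. Indeed, convolve $h$ with a centred Gaussian density, restrict to $L$ and renormalise. The result has this form by Prékopa's theorem. It tends to $h$ in $L^1$ as the variance of the Gaussian tends to zero, so both sides of (10) converge. We may also assume that $\int_Lgh=0$.

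Write $W(s)=s^2/2+\omega(s)+\text{const}$, with $0\le\omega\le b$. Take any $B>d^2/8+b$, and define on $L$

$$V(s)=B-\frac{(s-s_0)^2}2-\omega(s),\qquad Y(s)=\frac1{h(s)}\int_{s_0-\ell}^sgh .$$

Then $0<V\le B$ and $V''=-W''$. Also $Y'=g+U'Y$, and $Y$ vanishes at both ends of $L$. Put $w=V'/V-U'/2$. (The first term is the classical Jacobi substitution, and the second corresponds to the substitution by $\sqrt h$ used in [9].) Since $U''\geq 0$,

$$w'+w^2+wU'=\frac{V''}V-\frac{U''}2-\frac{(U')^2}4\le-\frac{W''}V .$$

Hence

$$\begin{aligned}\frac1h\big[(2gY-wY^2)h\big]'&=g^2+(g-wY)^2+2g'Y-(w'+w^2+wU')Y^2\\ &\ge g^2+2g'Y+\frac{W''}VY^2\\ &\ge g^2-Vq .\end{aligned}$$

The last step uses (9), in the form $2|g'Y|\le2\sqrt{qW''}\,|Y|\le Vq+W''Y^2/V$. Multiply by $h$ and integrate over $L$. The left side gives zero, so

$$\int_Lg^2h\le\int_LVqh\le B\int_Lqh .$$

Letting $B$ decrease to $d^2/8+b$ proves (10). This completes the proofs of Lemma 1 and Theorem 1. □

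## 7. Conclusion.

The geometric content of the theorem is inequality (11). Its proof is essentially that of a continuous Poincaré inequality, with $|z|^2/2$ replaced by the piecewise linear function $W_0$, and the only cost of the grid is the term $n\delta^2$. We have not treated the supplementary Theorem 2 of [7], which removes the boundary term under further hypotheses.

## REFERENCES

[1] ANDERSON, W. N. and MORLEY, T. D. (1985). Eigenvalues of the Laplacian of a graph. *Linear and Multilinear Algebra* **18** 141–145.

[2] ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. arXiv:2112.05605.

[3] APPLEGATE, D. and KANNAN, R. (1991). Sampling and integration of near log-concave functions. In *Proceedings of the 23rd Annual ACM Symposium on Theory of Computing* 156–163.

[4] BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

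[5] FERONE, V., NITSCH, C. and TROMBETTI, C. (2012). A remark on optimal weighted Poincaré inequalities for convex domains. arXiv:1207.0680.

[6] FRIEZE, A. and KANNAN, R. (1999). Log-Sobolev inequalities and sampling from log-concave distributions. *Ann. Appl. Probab.* **9** 14–26.

[7] FRIEZE, A., KANNAN, R. and POLSON, N. (1994). Sampling from log-concave distributions. *Ann. Appl. Probab.* **4** 812–837.

[8] LOVÁSZ, L. and SIMONOVITS, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** 359–412.

[9] PAYNE, L. E. and WEINBERGER, H. F. (1960). An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* **5** 286–292.

[10] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[11] RÖCKNER, M. and WANG, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.
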